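# Open and Closed: a short proof of spectral concentration in the Dynamic Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keriven and Vaiter showed that a time-averaged adjacency matrix in the Dynamic Stochastic Block Model (DSBM) concentrates in spectral norm, even at bounded expected degree, if the communities evolve slowly enough. We give a short, self-contained proof of their theorem. It rests on a parity observation: if a walk has closed $g$ cycles, at most $2g+1$ edges at its current position have been crossed an odd number of times. This reduces the trace method to a multinomial sum, and the only probabilistic inequalities needed are those of Jensen and Markov. We also correct the burn-in time of the exponential estimator, which is too short in the original statement.

## 1 Introduction

When a network is observed repeatedly, past snapshots carry information about its present communities. A simple way to use them is to average the adjacency matrices and run Spectral Clustering on the result. The clustering error is then controlled by the spectral distance between this average and the current matrix of connection probabilities [12]. Keriven and Vaiter [9, Theorem 1], improving on Pensky and Zhang [13], bounded this distance under a sparsity condition that weakens as the evolution slows down. This paper is about the proof of that theorem.

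**Existing proofs.** The difficulty is to bound the noise without losing a factor $\sqrt{\log n}$. The proofs in [9, 12, 13] follow Kahn and Szemerédi [6] and Feige and Ofek [5]. They discretize the sphere and separate light from heavy pairs. The heavy pairs then require a degree lemma, a discrepancy lemma and a dyadic sum in six cases. Chen, Liu and Ma [3] treat weighted averages by adapting the graph decomposition of [11] instead.

The shortest earlier route we know uses the inequality of Bandeira and van Handel [1], which allows much more general variance profiles than are needed here. Its proof expands a trace over closed walks, compares it shape by shape with that of a Gaussian matrix, and then applies Slepian's lemma and Gaussian concentration. Using it for the DSBM also requires a truncation, because an entry of the average can be much larger than the individual weights.

**Counting walks.** We start from the same trace expansion, due in this context to Füredi and Komlós [7], and sum it directly. Several ingredients are borrowed. Sorting the crossings of an edge by parity comes from Sinai and Soshnikov [14]. Our four step labels are a parity version of those of Hsieh, Kothari, Potechin and Xu [8], who build on [15]. Using the factor $1/n$ gained from each cycle to pay for the choices that cycles create is familiar from non-backtracking counts such as [2].

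The usual obstacle in these counts is that a walk may have several ways to return along an old edge. In [8], this ambiguity is charged both to steps that create cycles and to steps that repeat edges. At logarithmic degree, repeating an edge weighs as much as discovering a vertex, so such steps have no slack to pay with. The sparse bounds of [10], which reach constant degree and more general matrices, involve pruning, conditioning and a much finer encoding.

**Contributions.**

- We bound the number of possible returns by the number of cycles alone (Lemma 2). The whole trace estimate then follows in a few lines, with no net, truncation, Gaussian comparison or concentration inequality. We have not seen this shortcut elsewhere.
- We treat the snapshots as parallel edges of one multigraph, so the dynamic case costs no more than the static one.
- We show that the burn-in time stated in [9] for the exponential estimator is insufficient at bounded degree. Our replacement holds whenever the condition on the weights used in the proof of [9] does.

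**Outline.** Section 2 describes the model, Section 3 states the results and Section 4 proves them. The counterexample for the burn-in time is in the Appendix.

## 2 Framework and notations

Throughout, $n\ge2$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants in conclusions may depend on the constants implicit in the hypotheses.

**Dynamic SBM.** At time $k$, the matrix $\Theta_k\in\{0,1\}^{n\times K}$ assigns each node to one of $K$ communities. Given $\alpha_n\in(0,1)$ and a nonzero symmetric $B_0\in[0,1]^{K\times K}$, set $P_k=\alpha_n\Theta_kB_0\Theta_k^\top$. The adjacency matrix $A_k$ is symmetric with zero diagonal. The entries $(A_k)_{ij}\sim\mathrm{Ber}((P_k)_{ij})$ are independent over $i<j$ and $k$.

In the *deterministic* DSBM, the $\Theta_k$ are fixed and at most $s\ge1$ nodes change community at each step. We put $\varepsilon_n=s/n$. Let $\bar n_{\max}$ be the maximum of $\sum_\ell n_\ell(B_0)_{m\ell}$ over $m$ and over the admissible community sizes $(n_\ell)$. We will only use that

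$$0\le (P_k)_{ij}\le\alpha_n,\qquad \sum_j(P_k)_{ij}\le\alpha_n\bar n_{\max}. \tag{1}$$

In the *Markov* DSBM, at each step every node independently leaves its community with probability $\varepsilon_n$, for another one chosen uniformly. The $A_k$ are drawn as above, conditionally on the memberships.

**Estimators.** Both estimators of $P_t$ have the form

$$A_t^{\rm smooth}=\sum_{k=0}^t\beta_kA_{t-k},\qquad \beta_k\ge0,\qquad \sum_k\beta_k=1.$$

- The *uniform* estimator with window $r\le t+1$ has $\beta_k=1/r$ for $k<r$, and $\beta_k=0$ otherwise.
- The *exponential* estimator with forgetting factor $\lambda\in(0,1]$ has $\beta_k=\lambda(1-\lambda)^k$ for $k<t$, and $\beta_t=(1-\lambda)^t$.

We write $\beta_{\max}=\max_k\beta_k$.

## 3 Spectral concentration of the adjacency matrix

### 3.1 Static case

For one snapshot, Theorem 2 below gives

$$\|A-\mathbb EA\|\le16e^\nu\sqrt{n\alpha_n+\log n}$$

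with probability at least $1-n^{-\nu}$. When $\alpha_n\gtrsim\log n/n$, this is the bound of Lei and Rinaldo [12].

### 3.2 Dynamic case

**Theorem 1** (Keriven and Vaiter). *In the deterministic DSBM with arbitrary $B_0$, let $\rho_n=\min(1,\sqrt{\bar n_{\max}\alpha_n\varepsilon_n})$ and suppose that*

$$\frac{\alpha_n}{\rho_n}\gtrsim\frac{\log n}{n}. \tag{2}$$

*Let $A_t^{\rm smooth}$ be the uniform estimator with $r\asymp1/\rho_n$, or the exponential estimator with $\lambda\asymp\rho_n$, where $r=\lambda=1$ if $\rho_n=1$. In the exponential case, let $t$ be large enough that*

$$(1-\lambda)^{2t}\lesssim\rho_n\min\Big(1,\frac{n\alpha_n}{\log n}\Big). \tag{3}$$

*Then for every $\nu>0$ there is a constant $C_\nu$ such that, with probability at least $1-n^{-\nu}$,*

$$\|A_t^{\rm smooth}-P_t\|\le C_\nu\sqrt{n\alpha_n\rho_n}.$$

The rate, the probability and the sparsity condition are those of [9]. In particular, $\alpha_n\asymp1/n$ is allowed when $\varepsilon_n\lesssim n/(\bar n_{\max}\log^2n)$. The statement differs from [9] in two details, and would be false without them.

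**Remark 1** (Burn-in). In [9], the condition on $t$ reads

$$t\ge t_{\min}=\frac{\log(\rho_n/(n\alpha_n))}{2\log(1-\rho_n)}.$$

The uniform estimator does not need it. For the exponential estimator it is insufficient when $\alpha_n=1/n$, because $A_0$ retains too much weight (see the Appendix).

The proof in [9] uses that all weights are at most $\lambda$, which requires $(1-\lambda)^t\le\lambda$. This implies (3), since $\rho_n\lesssim\min(1,n\alpha_n/\log n)$ by (2). So Theorem 1 covers every time $t$ to which that proof applies.

Moreover, for $\lambda\ge\rho_n$, the condition $t\ge t_{\min}$ gives $(1-\lambda)^{2t}\le\rho_n/(n\alpha_n)$. Hence $t\ge t_{\min}$ does suffice when $n\alpha_n\gtrsim\sqrt{\log n}$, and $t\ge2t_{\min}$ suffices when $n\alpha_n\gtrsim1$.

**Remark 2** (No smoothing). The choice $r=\lambda=1$ for $\rho_n=1$ is left implicit in [9]. It matters: if $\alpha_n$ and $\varepsilon_n$ are constant, a window $r=2$ can already create a bias of order $n$.

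The extension to random memberships also follows. It is stated in [9] for $\varepsilon_n\gtrsim\sqrt{\log n/n}$.

**Proposition 1.** *If $\varepsilon_n\gtrsim\log n/n$, then Theorem 1 holds in the Markov DSBM, with $n$ in place of $\bar n_{\max}$.*

## 4 Proofs

### 4.1 Preliminaries

We need three facts about the weights.

**Lemma 1.** *Under the hypotheses of Theorem 1,*

$$\sum_k\beta_k^2\lesssim\rho_n,\qquad \beta_{\max}^2\log n\lesssim n\alpha_n\rho_n,\qquad \bar n_{\max}\alpha_n\varepsilon_n\sum_kk\beta_k\lesssim\rho_n.$$

*Proof.* Apart from the last exponential weight, all weights are $O(\rho_n)$, and their sum is at most $1$. Together with (2), this gives the first two bounds for these weights. For the last exponential weight, the two bounds are exactly (3).

If $\rho_n=1$, then $\sum_kk\beta_k=0$. Otherwise $\bar n_{\max}\alpha_n\varepsilon_n=\rho_n^2$, and $\sum_kk\beta_k$ equals either $(r-1)/2$ or $\sum_{k=1}^t(1-\lambda)^k\le1/\lambda$. Both are $O(1/\rho_n)$. ∎

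### 4.2 Concentration of the adjacency matrix: proof of Theorem 1

As in [9, 13], we separate noise from bias:

$$\|A_t^{\rm smooth}-P_t\|\le\|A_t^{\rm smooth}-\mathbb EA_t^{\rm smooth}\|+\|\mathbb EA_t^{\rm smooth}-P_t\|. \tag{4}$$

#### 4.2.1 The first term

**Theorem 2.** *Let $A_0,\dots,A_t$ be symmetric $n\times n$ matrices with zero diagonal, whose entries above the diagonal are jointly independent Bernoulli variables with means at most $\alpha_n$. Let $A=\sum_k\beta_kA_{t-k}$ with $\beta_k\ge0$. For every $\nu>0$, with probability at least $1-n^{-\nu}$,*

$$\|A-\mathbb EA\|\le16e^\nu\Big(n\alpha_n\sum_k\beta_k^2+\beta_{\max}^2\log n\Big)^{1/2}.$$

Consider a walk in a multigraph without loops. At a given moment, call an edge *open* if it has so far been crossed an odd number of times. Each step receives exactly one of four labels:

- **F** (fresh): it crosses an unused edge to an unvisited vertex.
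- **S** (surprise): it crosses an unused edge to a visited vertex.
- **H** (higher multiplicity): it crosses a used edge that is not open.
- **R** (return): it crosses an open edge.

Steps F, S and H open an edge, and steps R close one.

**Lemma 2** (Few open edges). *After a walk with at most $g$ steps S, at most $2g+1$ open edges meet the current vertex.*

*Proof.* In the graph of open edges, the degree of a vertex has the same parity as the number of steps entering or leaving it. It is therefore even, except at the two ends of the walk if they differ.

We use the classical cycle decomposition (see, e.g., [4]). Remove simple cycles from this graph as long as possible, counting two parallel edges as a cycle. Parities are preserved, so the remaining forest has at most two leaves. It either has no edges or is a path between the two ends of the walk.

The edges first crossed by steps F form a tree, so each removed cycle contains an edge first crossed by a step S. The cycles are edge-disjoint, so there are at most $g$ of them. Each has at most two edges at the current vertex, and the path has at most one. ∎

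*Proof of Theorem 2.* Let $A'=\sum_k\beta_kA'_{t-k}$ be built from an independent copy of the snapshots, and let $X=A-A'$. For an integer $q\ge1$, Jensen's inequality gives

$$\mathbb E\|A-\mathbb EA\|^{2q}\le\mathbb E\|X\|^{2q}\le\mathbb E\operatorname{tr}X^{2q}.$$

Form the multigraph on $\{1,\dots,n\}$ with one edge $e=(\{i,j\},k)$ for each pair $i\ne j$ and each $0\le k\le t$. Attach to this edge the variable $\xi_e=\beta_k(A_{t-k}-A'_{t-k})_{ij}$, and let $v_e=\mathbb E\xi_e^2$. The $\xi_e$ are independent, symmetric and bounded by $b:=\beta_{\max}$. Over the edges joining any two given vertices, the $v_e$ sum to at most

$$v:=2\alpha_n\sum_k\beta_k^2.$$

Now $\mathbb E\operatorname{tr}X^{2q}$ is the sum of $\mathbb E[\xi_{e_1}\cdots\xi_{e_{2q}}]$ over the closed walks of length $2q$ in this multigraph. By symmetry, a walk contributes only if it crosses every edge an even number of times. It then has exactly $q$ steps R.

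Give a step along $e$ the weight $v_e$ if it is F or S, the weight $b^2$ if it is H, and the weight $1$ if it is R. Since $\mathbb E\xi_e^{2m}\le v_eb^{2(m-1)}$ for $m\ge1$, the contribution of a walk is at most the product of the weights of its steps.

Fix a starting vertex and a word of $2q$ labels, with $f,g,h,q$ letters F, S, H, R respectively, so that $f+g+h=q$. A walk following an initial part of this word has used at most $q$ distinct edges. It has therefore visited at most $q$ vertices besides the current one. Whatever this walk is, the total weight of its possible next steps is bounded as follows.

| Next label | Possible choices | Total weight at most |
|---|---|---|
| F | at most $n$ destinations | $nv$ |
| S | at most $q$ destinations | $qv$ |
| H | at most $q$ edges | $qb^2$ |
| R | at most $2g+1$ edges, by Lemma 2 | $3^g$ |

Sum over the steps from the last to the first, dropping the requirement that the walk be closed. The walks with this starting vertex and this word have total weight at most

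$$(nv)^f(qv)^g(qb^2)^h(3^g)^q=(nv)^f\,(q3^qv)^g\,(qb^2)^h.$$

This identity moves the entire cost of the returns onto the surprises. There are $n$ starting vertices and at most $4^q$ ways to place the letters R. Each of the other $q$ letters is F, S or H. Therefore

$$\mathbb E\operatorname{tr}X^{2q}\le n\,4^q\,\big(nv+q3^qv+qb^2\big)^q. \tag{5}$$

Take $q=\lceil\frac12\log n\rceil$. Then $n\le e^{2q}$, $q\le2\log n$, and $q3^q\le3\cdot6^{q-1}\le3e^{2(q-1)}\le3n$. Thus

$$\mathbb E\|A-\mathbb EA\|^{2q}\le M^{2q},\qquad M=2e\sqrt{4nv+2b^2\log n}.$$

By Markov's inequality, $\|A-\mathbb EA\|>e^\nu M$ has probability at most $e^{-2q\nu}\le n^{-\nu}$. The result follows since $2e\sqrt8<16$. ∎

By Theorem 2 and Lemma 1, the first term of (4) is $O(e^\nu\sqrt{n\alpha_n\rho_n})$ with probability at least $1-n^{-\nu}$.

#### 4.2.2 The second term

This part is already elementary in [9], and we keep its Frobenius norm argument. Let $P_t^{\rm smooth}=\sum_k\beta_kP_{t-k}$.

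Let $J$ be the set of nodes whose communities at times $t-k$ and $t$ differ, so that $|J|\le kn\varepsilon_n$. The symmetric matrix $P_{t-k}-P_t$ vanishes outside the rows and columns indexed by $J$. Since $(x-y)^2\le\alpha_n(x+y)$ for $x,y\in[0,\alpha_n]$, (1) gives

$$\|P_{t-k}-P_t\|_F^2\le2\alpha_n\sum_{i\in J}\sum_j(P_{t-k}+P_t)_{ij}\le4\alpha_n^2\bar n_{\max}|J|. \tag{6}$$

By convexity and Lemma 1,

$$\|P_t^{\rm smooth}-P_t\|^2\le\sum_k\beta_k\|P_{t-k}-P_t\|_F^2\le4n\alpha_n\cdot\bar n_{\max}\alpha_n\varepsilon_n\sum_kk\beta_k\lesssim n\alpha_n\rho_n.$$

Finally, $P_t^{\rm smooth}-\mathbb EA_t^{\rm smooth}$ is the diagonal part of $P_t^{\rm smooth}$. By (1), its norm $\delta$ satisfies $\delta\le\alpha_n\le1$ and $\delta\le\alpha_n\bar n_{\max}$. Since $\varepsilon_n\ge1/n$, we have $\rho_n\ge\sqrt{\delta/n}\ge\delta/n$, and so $\delta^2\le n\alpha_n\rho_n$.

The second term of (4) is thus $O(\sqrt{n\alpha_n\rho_n})$, and Theorem 1 is proved. ∎

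### 4.3 Markov DSBM: proof of Proposition 1

Here (1) always holds with $\bar n_{\max}=n$. The number $N_k$ of changes of community between times $t-k$ and $t$ is binomial with parameters $kn$ and $\varepsilon_n$, so $\mathbb Ee^{N_k}\le e^{2kn\varepsilon_n}$. For a large enough constant $C$ depending on $\nu$,

$$\mathbb P\big(\exists k\in\{1,\dots,t\}:\ N_k>Ckn\varepsilon_n\big)\le\sum_{k\ge1}e^{-(C-2)kn\varepsilon_n}\le\sum_{k\ge1}n^{-k(\nu+2)}\le\tfrac12n^{-\nu}.$$

Condition on memberships outside this event. Then $|J|\le Ckn\varepsilon_n$ in (6), and $\varepsilon_n\gtrsim1/n$, so Section 4.2.2 applies up to constants. Theorem 2, applied conditionally with $\nu+1$, bounds the noise except with probability at most $\frac12n^{-\nu}$. ∎

## 5 Conclusion and outlooks

The trade-off between sparsity and smoothness can be read from (5). Fresh steps weigh about $n\alpha_n\rho_n$ and steps that reopen an edge weigh about $\rho_n^2\log n$. Condition (2) says that the former dominate.

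We did not optimize the constant $C_\nu$, which is exponential in $\nu$ here, and we did not revisit the separate theorem of [9] on the normalized Laplacian. Our count uses that a surprise weighs only about $q/n$ times as much as a fresh step. It would be interesting to find an equally direct count for the general variance profiles of [1], where this gain is not available.

## References

1. A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.
2. F. Benaych-Georges, C. Bordenave and A. Knowles. Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 2020.
3. S. Chen, S. Liu and Z. Ma. Global and individualized community detection in inhomogeneous multilayer networks. arXiv:2012.00933.
4. J. A. Bondy and U. S. R. Murty. *Graph Theory*. Springer, 2008.
5. U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms* 27, 2005.
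6. J. Friedman, J. Kahn and E. Szemerédi. On the second eigenvalue in random regular graphs. *STOC*, 1989.
7. Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica* 1, 1981.
8. J.-T. Hsieh, P. K. Kothari, A. Potechin and J. Xu. Ellipsoid fitting up to a constant. arXiv:2307.05954.
9. N. Keriven and S. Vaiter. Sparse and Smooth: improved guarantees for Spectral Clustering in the Dynamic Stochastic Block Model. arXiv:2002.02892, February 2020.
10. P. K. Kothari, A. Potechin and J. Xu. Sum-of-squares lower bounds for independent set in ultra-sparse random graphs. arXiv:2406.18429.
11. C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms* 51, 2017.
12. J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 2015.
13. M. Pensky and T. Zhang. Spectral clustering in the dynamic stochastic block model. *Electron. J. Stat.* 13, 2019.
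14. Ya. Sinai and A. Soshnikov. Central limit theorem for traces of large random symmetric matrices with independent matrix elements. *Bol. Soc. Brasil. Mat.* 29, 1998.
15. T. Tao. *Topics in Random Matrix Theory*. AMS, 2012.

## Appendix: the burn-in $t_{\min}$ is too short at bounded degree

Take $n$ even and two communities of size $n/2$ at all times. Let $B_0$ have diagonal entries $1$ and off-diagonal entries $1/2$. Set $\alpha_n=1/n$ and $s=\lceil n/\log^2n\rceil$. Then $\rho_n\asymp1/\log n$, so (2) holds.

Use the exponential estimator with $\lambda=\rho_n$ at time $t=\lceil t_{\min}\rceil$. The weight of $A_0$ is

$$\beta_t=(1-\rho_n)^t\ge(1-\rho_n)\sqrt{\rho_n}.$$

Let $\Delta$ be the maximum degree of $A_0$. For large $n$, some row of $A_t^{\rm smooth}-P_t$ has $\Delta$ entries that are at least $\beta_t-1/n\ge\frac12\sqrt{\rho_n}$. Since $n\alpha_n=1$,

$$\|A_t^{\rm smooth}-P_t\|\ge\tfrac12\sqrt\Delta\,\sqrt{n\alpha_n\rho_n}.$$

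At time $0$, count for each node of the first community its neighbours in the second. These $n/2$ counts are independent $\mathrm{Bin}(n/2,1/(2n))$ variables, and their common law tends to $\mathrm{Poisson}(1/4)$. Hence $\Delta\to\infty$ in probability, and no constant $C_\nu$ gives the bound of Theorem 1 at this value of $t$.
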